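\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sym}{\mathrm{Sym}}
\newcommand{\He}{\mathbf{He}}
\newcommand{\he}{\mathrm{he}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ot}{\otimes}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
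\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}

\title{Polynomial-Time Robust Learning of\\ Positive Sums of Gaussian Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive sum of single-index models is a function $\sum_i a_i\sigma(\w_i\cdot\x)$ with $a_i\ge0$, that is, a one-hidden-layer network with nonnegative output weights. We give a polynomial-time approximation scheme for learning such functions from Gaussian examples with adversarial labels. For the ReLU and any fixed $\gamma>0$, the algorithm runs in time $(d/\eps)^{O(\gamma^{-2/3})}$ and returns a predictor with squared error $(1+\gamma)\opt+\eps$. Here $\opt$ is the best error of a positive network \emph{of any width}. Nothing is assumed about the directions $\w_i$, and neither the running time nor the approximation factor depends on their number. The exponent $\gamma^{-2/3}$ is optimal for correlational statistical query algorithms. The result extends to a class of link functions that includes non-monotone and discontinuous ones. Fully polynomial learners for positive ReLU networks were found only recently, even for clean labels. To our knowledge, no approximation factor independent of the width was known to be achievable in polynomial time.
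\end{abstract}

\section{Introduction}

Single-index models (SIMs), the functions $\x\mapsto\sigma(\w\cdot\x)$, are the units from which neural networks are built. Their robust learnability under the Gaussian distribution is by now well studied. In the agnostic model the labels are arbitrary, and the learner competes with the loss $\opt$ of the best function in the class. There is strong evidence that error $\opt+\eps$ requires time $d^{\poly(1/\eps)}$, already for one ReLU~\cite{DKPZ21}. In contrast, error $O(\opt)+\eps$ is attainable in polynomial time for monotone links~\cite{DGKKS20,DKTZ22,WZDD25}. Wang, Zarifis, Diakonikolas and Diakonikolas~\cite{WZDD24} obtained such a guarantee for non-monotone links of any constant information exponent. They unfold a Chow tensor of the labels, and use that adversarial noise moves this tensor by at most $\sqrt{\opt}$, whatever the dimension.

It is natural to ask how many units a robust learner can handle. With output weights of both signs, $r$ ReLUs cost $d^{\Omega(r)}$ in the Correlational Statistical Query (CSQ) model, even for clean labels~\cite{DKKZ20}. Networks with \emph{positive} output weights escape this bound. They were first learned under a rank condition~\cite{GLM18}. Without one, the known running times were exponential in the width~\cite{DKKZ20}, quasi-polynomial~\cite{DK20}, or exponential in $\poly(1/\eps)$~\cite{DK24}, until fully polynomial algorithms appeared in 2026~\cite{DDWZ26,Zhe26}. Some of these works allow misspecified labels (see Appendix~\ref{app:prior}). We know of none that competes with the best network up to a constant factor, as is possible for one unit.

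We now define the task. For a distribution $\mathcal D$ of examples $(\x,y)\in\R^d\times\R$, write $\Loss(h)=\E[(h(\x)-y)^2]$.

\begin{problem}[Robustly Learning Positive Sums of SIMs]\label{prob}
Let $\mathcal F_\sigma$ consist of all functions
\[
f(\x)=\sum_{i=1}^r a_i\,\sigma(\w_i\cdot\x),\qquad r\ge1,\quad \|\w_i\|=1,\quad a_i\ge0,\quad \sum_i a_i\le1 .
\]
Suppose that $\x\sim\mathcal N(0,I_d)$ under $\mathcal D$, and that $y$ is arbitrary subject to $\E[y^4]\le B_4$ for a given $B_4\ge1$. A \emph{$C$-approximate learner} receives $\eps$ and i.i.d.\ samples from $\mathcal D$. With probability at least $9/10$, it must output an efficiently computable $h$ with $\Loss(h)\le C\,\opt+\eps$, where $\opt=\inf_{f\in\mathcal F_\sigma}\Loss(f)$.
\end{problem}

The width $r$ is not a parameter of the problem. The directions may be linearly dependent, arbitrarily close to each other, or clustered at many scales. For the ReLU, the condition $\sum_ia_i\le1$ only fixes the scale (Corollary~\ref{cor:relu}).

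Write $\sigma=\sum_{j\ge0}c_j\he_j$ in the orthonormal Hermite basis. We need the even coefficients at each scale to dominate the tail far above that scale.

\begin{assumption}[Family of Link Functions]\label{assm}
We have $\sum_jc_j^2\le1$. There are constants $\alpha>0$, $C_\sigma\ge1$ and a power of two $m_0\ge2$ such that, for all powers of two $m\ge m_0$ and $L\ge2$,
\[
\sum_{j\ge Lm}c_j^2\;\le\;C_\sigma L^{-\alpha}\sum_{m\le j<2m,\ j\text{ even}}c_j^2 .
\]
\end{assumption}

After normalization, the ReLU with any fixed bias and the absolute value satisfy this with $\alpha=3/2$. The threshold $\mathbf 1\{z>b\}$ with $b\ne0$ satisfies it with $\alpha=1/2$, and the GELU with every $\alpha$. The information exponent can be any constant. Appendix~\ref{app:assm} verifies these examples and explains the role of even degrees. The question we address is the following.

\begin{center}
\emph{Can positive sums of Gaussian SIMs, of any width and any geometry,\\ be learned to error $O(\opt)+\eps$ in polynomial time?}
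\end{center}

We show that they can, and that the constant can be taken arbitrarily close to one (see Theorem~\ref{thm:main}).

\begin{theorem}[Main Result, Informal]\label{thm:inf}
Under Assumption~\ref{assm}, for every fixed $\gamma\in(0,1]$ there is a $(1+\gamma)$-approximate learner for $\mathcal F_\sigma$ with sample complexity and running time $(dB_4/\eps)^{O(\gamma^{-1/\alpha})}$.
\end{theorem}

For the ReLU the exponent is $O(\gamma^{-2/3})$. Our algorithm can be run in the CSQ model, where this exponent is necessary even for one unit (Proposition~\ref{prop:csq}). In this sense, competing with all positive networks is no harder than competing with one neuron. The case $\opt=0$ gives another proof that positive ReLU networks are learnable in fully polynomial time; we use no result of~\cite{DDWZ26,Zhe26}.

The learner is improper: it outputs a polynomial given by a small arithmetic circuit. The constant in the exponent is large, so for a single unit we do not match the sample complexity of~\cite{WZDD24}.

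\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a tensor, and the $L_2$ norm of a function. Projectors are orthogonal, $P^\perp=I-P$, and $I$ is the identity on whichever modes are left unspecified. The projector onto symmetric tensors is $\sym$. Angles are taken between lines. We assume $d\ge2$, take the coefficients $c_j$ as given, and work in real arithmetic with exact eigendecompositions.

\paragraph{Chow tensors.}
The normalized Hermite tensor is $\He_N(\x)=\E_{\bg}[(\x+\mathrm i\bg)^{\ot N}]/\sqrt{N!}$, where $\bg\sim\mathcal N(0,I_d)$. We use two standard facts. First, $\la\He_N(\x),\w^{\ot N}\ra=\he_N(\w\cdot\x)$ for unit $\w$. Second, $(G_N)_N\mapsto\sum_N\la\He_N,G_N\ra$ is an isometry from sequences of symmetric tensors onto $L_2$. Let $C_N=\E[y\He_N(\x)]$ be the Chow tensors, and let $V=\E[\mathrm{Var}(y\mid\x)]$. Then for any tensors $G_N$,
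\begin{equation}\label{eq:parseval}
\Loss\Big(\sum_N\la\He_N,G_N\ra\Big)=V+\sum_N\|C_N-\sym(G_N)\|^2\le V+\sum_N\|C_N-G_N\|^2 .
\end{equation}
The \emph{moment tensors} of a network $f\in\mathcal F_\sigma$ are $T_N=\sum_ia_i\w_i^{\ot N}$. They are symmetric and $\|T_N\|\le1$. By~\eqref{eq:parseval}, the noise tensors $H_N=C_N-c_NT_N$ satisfy
\begin{equation}\label{eq:noise}
\Loss(f)=V+\sum_N\|H_N\|^2 .
\end{equation}

\paragraph{Tensor trains.}
Our tensors have order up to $\poly(1/\eps)$ and are never written out. A \emph{train} of bond dimension $D$ is a representation $G_{j_1\dots j_N}=A_1[j_1]\cdots A_N[j_N]$ by matrices of size at most $D\times D$. Linear combinations, tensor products, inner products, and contractions of leading modes against another train all take polynomial time~\cite{Ose11}. Bond dimensions add under linear combinations.

A \emph{chain} of length $n$ is a sequence of projectors $P_i$ on $(\R^d)^{\ot i}$, $0\le i\le n$, with $P_0=1$ and $P_i\preceq P_{i-1}\ot I$. We store an orthonormal basis of each range in terms of the basis of the previous range. If all ranks are at most $D$, this expresses every tensor in the range of $P_{i-1}\ot I$ as a train of bond dimension at most $D$. The projectors $Q_i=P_{i-1}\ot I-P_i$ record where a tensor leaves the chain. For $k\le n$, they give the orthogonal decomposition
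\begin{equation}\label{eq:chain}
I=P_k+\sum_{i=1}^kQ_i\ot I\qquad\text{on }(\R^d)^{\ot k}.
\end{equation}

\subsection{Technical Overview}

For one unit, a single Chow tensor locates the hidden direction~\cite{WZDD24}. For positive sums, no bounded number of Chow tensors suffices. For instance, $r$ equally spaced directions in a plane and any rotation of them within that plane have the same moments below degree $r$. We therefore estimate $C_N$ for $N=0,1,2,\dots$ up to $\poly(1/\eps)$, and use earlier estimates to decide where to look in $(\R^d)^{\ot N}$. We never try to identify the units.

\smallskip
\noindent\textbf{Extrapolating Moment Tensors.}
Suppose we know $T_{2n}$ up to error $e$. We construct a subspace of polynomial dimension that contains $T_N$ up to error about $\sqrt2\,e$, for any $N$ up to a constant multiple of $n$. The factor $\sqrt2$ does not depend on $n$ or on the multiple.

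Repeated unfolding of the estimate gives a chain. The tensors $\w_i^{\ot n}$ need not be within $O(e)$ of the range of $P_n$. However, the part of $T_{2n}$ that leaves the chain \emph{twice}, namely $(P_n^\perp\ot P_n^\perp)T_{2n}$, has norm at most about $e$. Its squared norm is a sum of nonnegative terms, and appending modes can only shrink each of them. This is our only use of positivity. We then scan the $N$ modes from left to right, restarting the chain whenever it is left or completed. Scans with few restarts span a small subspace. Since $T_N$ is symmetric, the pieces of a scan are exchangeable, so scans with many restarts can be charged to scans that begin by leaving twice.

\smallskip
\noindent\textbf{Estimation via Localized Tensors.}
The natural estimator of $\la C_N,M\ra$ for a train $M$ can have variance exponential in $N$. The variance is polynomial if $M$ equals a fixed vector $\bv$ on all but logarithmically many modes. We show that such localized tensors can replace the subspace above. The main step is a list-decoding procedure, which approximately finds every $\w$ such that $\w^{\ot N}$ correlates with a given train.

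\smallskip
\noindent\textbf{Summing Over Scales.}
An error made near degree $m$ is passed on to degrees near $Lm$. There, Assumption~\ref{assm} gives it a weight smaller by a factor $C_\sigma L^{-\alpha}$, so errors contract. Moreover, the only noise that can mislead later steps is noise that the hypothesis has already fitted, and fitting it lowers the loss. Balancing these two effects gives the exponent $\gamma^{-1/\alpha}$.

\section{Extrapolating Moment Tensors}

This section turns an estimate of one moment tensor into a small subspace that nearly contains a higher one.

\begin{proposition}[Extrapolation]\label{prop:extra}
Let $G$ be a train of order $2n\ge2$ with $\|G\|\le1$. Let $\xi\in(0,1)$, and let $2n\le N\le\Lambda n$ for an integer $\Lambda$. One can compute an orthonormal family of at most $(nd/\xi)^{O(\Lambda)}$ trains of order $N$, in time polynomial in this bound and the size of $G$, with the following property. If $\Pi$ projects onto the span of the family, then for every network in $\mathcal F_\sigma$,
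\[
\|T_N-\Pi T_N\|^2\le2\|G-T_{2n}\|^2+\xi .
\]
Each train in the family has bond dimension at most $16n/\xi^2$.
\end{proposition}

The size of the output does not depend on the bond dimension of $G$, so the construction can be iterated. The proof uses three lemmas.

\begin{lemma}[Repeated Unfolding]\label{lem:trim}
Let $G$ be a train of order $k$ with $\|G\|\le1$, let $0\le n\le k$, and let $\eta\in(0,1)$. In polynomial time one can compute a chain of length $n$, with ranks at most $\max\{1,n/\eta^2\}$, such that
\[
\big|\la G,(P_n^\perp\w^{\ot n})\ot X\ra\big|\le\eta\|X\|
\]
for every unit vector $\w$ and every tensor $X$ of order $k-n$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Let $G_{(i)}$ be the $d^i\times d^{k-i}$ unfolding of $G$. Let $P_i$ project onto the left singular vectors of $(P_{i-1}\ot I)G_{(i)}$ with singular value above $\eta/\sqrt n$. There are at most $n/\eta^2$ of them, since $\|G\|\le1$. To find them, contract $G$ against each basis tensor of the range of $P_{i-1}\ot I$, and diagonalize the Gram matrix of the results.

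By construction, $Q_iG_{(i)}$ has operator norm at most $\eta/\sqrt n$. By~\eqref{eq:chain},
\[
\big|\la G,(P_n^\perp\w^{\ot n})\ot X\ra\big|
\le\sum_{i=1}^n\big|\la G,(Q_i\w^{\ot i})\ot\w^{\ot(n-i)}\ot X\ra\big|
\le\frac{\eta\|X\|}{\sqrt n}\sum_{i=1}^n\|Q_i\w^{\ot i}\| .
\]
Equation~\eqref{eq:chain} also gives $\sum_i\|Q_i\w^{\ot i}\|^2\le1$, so the last sum is at most $\sqrt n$.
\end{proof}

\begin{lemma}[Leaving the Chain Twice]\label{lem:twice}
Let $G$ have order $2n$, and let $P_n$ be given by Lemma~\ref{lem:trim}. For every network in $\mathcal F_\sigma$ and every $N\ge2n$,
\[
\|(P_n^\perp\ot P_n^\perp\ot I)T_N\|^2\le\|G-T_{2n}\|^2+2\eta .
\]
\end{lemma}

\begin{proof}
Put $U_i=P_n^\perp\w_i^{\ot n}$ and $X=(P_n^\perp\ot P_n^\perp)T_{2n}=\sum_ia_iU_i\ot U_i$. Since $a_ia_j\ge0$,
\[
\|(P_n^\perp\ot P_n^\perp\ot I)T_N\|^2=\sum_{i,j}a_ia_j\la U_i,U_j\ra^2(\w_i\cdot\w_j)^{N-2n}\le\sum_{i,j}a_ia_j\la U_i,U_j\ra^2=\|X\|^2 .
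\]
Lemma~\ref{lem:trim} gives $|\la G,X\ra|\le\eta\sum_ia_i\le\eta$. As $X$ is a projection of $T_{2n}$,
\[
\|X\|^2=\la X,T_{2n}-G\ra+\la X,G\ra\le\tfrac12\|X\|^2+\tfrac12\|T_{2n}-G\|^2+\eta .
\]
Rearranging proves the lemma.
\end{proof}

We next describe the scans. Fix a chain of length $n\ge1$, and consider the alphabet $\{1,\dots,n,\star\}$. The letter $i$ has length $i$ and stands for $Q_i$. The letter $\star$ has length $n$ and stands for $Q_\star:=P_n$. An \emph{$N$-word} is a possibly empty string $\omega=\omega_1\dots\omega_q$ whose total length $|\omega|$ satisfies $N-n<|\omega|\le N$. It defines a projector on $(\R^d)^{\ot N}$,
\[
\Pi_\omega=Q_{\omega_1}\ot\cdots\ot Q_{\omega_q}\ot P_{N-|\omega|}.
\]

\begin{lemma}[Exchangeability]\label{lem:exch}
For every $N\ge0$, the projectors $\Pi_\omega$ of all $N$-words sum to $I$, and hence have orthogonal ranges. Suppose that $2n\le N\le\Lambda n$, and let $\Pi$ be the sum of $\Pi_\omega$ over $N$-words with fewer than $4\Lambda$ letters. Then every symmetric tensor $T$ of order $N$ satisfies
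\[
\|T-\Pi T\|^2\le2\,\|(P_n^\perp\ot P_n^\perp\ot I)T\|^2 .
\]
\end{lemma}

\begin{proof}
We prove the first claim by induction on $N$. A nonempty $N$-word is a letter of some length $i\le N$ followed by an $(N-i)$-word. By induction, the words with first letter $\omega_1$ contribute $Q_{\omega_1}\ot I$. If $N<n$, the possible first letters are $1,\dots,N$, and the empty word contributes $P_N$. If $N\ge n$, every first letter is possible, and the empty word is not an $N$-word. In both cases the sum is $I$, by~\eqref{eq:chain} with $k=\min\{N,n\}$.

Give each word the weight $\|\Pi_\omega T\|^2$. Then $\|T-\Pi T\|^2$ is the total weight of the words with at least $4\Lambda$ letters. Reordering the letters of $\omega$ conjugates $\Pi_\omega$ by a permutation of the modes. Since $T$ is symmetric, this preserves the weight.

An $N$-word contains at most $N/n\le\Lambda$ stars. If it has at least $4\Lambda$ letters, a uniformly random reordering therefore has no star in its first two positions with probability at least $1/2$. So $\|T-\Pi T\|^2$ is at most twice the weight of all words that begin with two non-star letters. By the first claim, that weight equals
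\[
\sum_{i,j=1}^n\|(Q_i\ot Q_j\ot I)T\|^2 .
\]
By symmetry of $T$, we may move $Q_j$ so that it acts on modes $n+1,\dots,n+j$. By~\eqref{eq:chain}, the sum is then $\|(P_n^\perp\ot P_n^\perp\ot I)T\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extra}]
Apply Lemma~\ref{lem:trim} with $\eta=\xi/4$ to get a chain with ranks at most $D=16n/\xi^2$. Let $\Pi$ be as in Lemma~\ref{lem:exch}. The error bound follows from Lemmas~\ref{lem:twice} and~\ref{lem:exch}. The range of $\Pi_\omega$ has an orthonormal basis made of tensor products of basis tensors of its factors. These are trains of bond dimension at most $D$. Each of the $n+1$ letters has rank at most $dD$, so $\Pi$ has rank at most $4\Lambda((n+1)dD)^{4\Lambda}$.
\end{proof}

\section{Estimation via Localized Tensors}

We now pass from general trains to tensors whose correlation with $C_N$ is cheap to estimate. Fix $N\ge1$. For a unit vector $\bv$, an integer $0\le t\le N$ and $Y\in(\bv^\perp)^{\ot t}$, define
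\[
J_{\bv,t}Y=\binom Nt^{-1/2}\sum_{A\subseteq[N],\ |A|=t}Y_A\ot\bv^{\ot([N]\setminus A)} .
\]
In each summand, $Y$ occupies the modes in $A$ in increasing order, and $\bv$ occupies the others. The summands are orthogonal, so $J_{\bv,t}$ is an isometry. Its ranges for different $t$ are orthogonal.

If $Y$ is a train of norm one, we call $J_{\bv,t}Y$ an \emph{atom of local degree $t$}. An atom is a train whose bond dimension is at most $t+1$ times that of $Y$: the bond also records how many modes of $Y$ have been placed. Similarly, for a train $M$ of order $N$, the tensor $J_{\bv,t}^\top M$ is a train whose bond dimension is at most $N$ times that of $M$: the bond also records the most recent element of $A$.

Given atoms $Z_1,\dots,Z_\ell$, let $Z$ be the matrix with these columns, and put
\begin{equation}\label{eq:RS}
R=(I+ZZ^\top)^{-1},\qquad S=I-R=Z(I+Z^\top Z)^{-1}Z^\top .
\end{equation}
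Both $R$ and $S$ are positive semidefinite. The operator $S$ is a regularized projection onto the span of the atoms. It can be applied stably even when the atoms are nearly dependent.

\begin{proposition}[Localization]\label{prop:local}
Let $\mathcal M$ be a list of $K\ge1$ trains of order $N$ and norm one, and let $\xi,p\in(0,1)$. In time polynomial in the size of $\mathcal M$, $1/\xi$ and $\log(1/p)$, one can compute atoms of local degree $O(\log(2K/\xi))$ such that the following holds with probability at least $1-p$. For every orthonormal subfamily of $\mathcal M$, with projector $\Pi$, and every network in $\mathcal F_\sigma$,
\[
\la T_N,RT_N\ra\le\|T_N-\Pi T_N\|^2+\xi .
\]
\end{proposition}

We first find the centers $\bv$, using Algorithm~\ref{alg:list}.

\begin{algorithm}[ht]
\caption{List Decoding by Random Signs}\label{alg:list}
\begin{enumerate}\itemsep0pt
\item \textbf{Input:} a train $M^0$ of order $N$ and norm one.
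\item For $i=1,\dots,N$:
\begin{enumerate}\itemsep0pt
\item Let $W$ be the unfolding of $M^{i-1}$ with $d$ rows. Compute an orthonormal eigenbasis $\bv_{i,1},\dots,\bv_{i,d}$ of $WW^\top$.
\item Let $\bs_i=\sum_j\pm\bv_{i,j}$, with independent uniform signs.
\item Obtain $M^i$ by contracting the first mode of $M^{i-1}$ with $\bs_i$.
\end{enumerate}
\item \textbf{Return:} all vectors $\bv_{i,j}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[List Decoding]\label{lem:list}
Let $\w$ be a unit vector with $|\la M^0,\w^{\ot N}\ra|\ge\delta>0$, and let $\lambda=2\ln(2/\delta^4)$. With probability at least $\delta^4/2$, Algorithm~\ref{alg:list} returns a vector whose angle $\theta$ with $\w$ satisfies $\sin^2\theta\le\lambda/N$.
\end{lemma}

\begin{proof}
Because the signs are taken in an eigenbasis, $\|M^i\|^2=\bs_i^\top WW^\top\bs_i=\mathrm{tr}(WW^\top)=\|M^{i-1}\|^2$. So every $M^i$ has norm one, and $\rho_i=\la M^i,\w^{\ot(N-i)}\ra$ lies in $[-1,1]$. Let $\theta_i$ be the smallest angle between $\w$ and one of $\bv_{i,1},\dots,\bv_{i,d}$. It is determined before $\bs_i$ is drawn. We claim that
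\begin{equation}\label{eq:gain}
\E[\rho_i^4\mid\bs_1,\dots,\bs_{i-1}]\ge\rho_{i-1}^4(1+\sin^2\theta_i).
\end{equation}

We may assume $\rho_{i-1}\ne0$. Let $\bu\in\R^d$ be obtained by contracting all modes of $M^{i-1}$ except the first with $\w$. Then $\rho_{i-1}=\bu\cdot\w$ and $\rho_i=\bu\cdot\bs_i$. Let $\phi$ be the angle between $\bu$ and $\w$, and let $\chi$ be the smallest angle between $\bu$ and one of the $\bv_{i,j}$. The fourth moment of a sum of random signs gives
\[
\E(\bu\cdot\bs_i)^4=3\|\bu\|^4-2\sum_j(\bu\cdot\bv_{i,j})^4\ge\|\bu\|^4(3-2\cos^2\chi)=\|\bu\|^4(1+2\sin^2\chi).
\]
Also, $\|\bu\|^4=\rho_{i-1}^4/\cos^4\phi\ge\rho_{i-1}^4(1+2\sin^2\phi)$. Since $\sin^2\theta_i\le(\sin\phi+\sin\chi)^2\le2\sin^2\phi+2\sin^2\chi$, we obtain~\eqref{eq:gain}.

Thus $\rho_i^4/\prod_{j\le i}(1+\sin^2\theta_j)$ is a submartingale that starts at a value of at least $\delta^4$. Hence the variable $\prod_{j\le N}(1+\sin^2\theta_j)^{-1}\in[0,1]$ has mean at least $\delta^4$. It is therefore at least $\delta^4/2$ with probability at least $\delta^4/2$. On this event $\sum_j\sin^2\theta_j\le\lambda$, because $\ln(1+z)\ge z/2$ on $[0,1]$.
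\end{proof}

\begin{lemma}[Finding a Correlated Atom]\label{lem:atom}
Let $\delta\in(0,1/2]$, $\lambda=2\ln(2/\delta^4)$, $t_0=\lceil3\lambda\rceil$ and $\eta=\delta/(4\sqrt{t_0+1})$. Let $M$ be a train of order $N$ with $\|M\|\le1$, and suppose that $|\la M,\w^{\ot N}\ra|\ge\delta$ for some unit $\w$. With probability at least $1-p$, one can find an atom $Z'$ with $\la M,Z'\ra\ge\eta$, in time polynomial in the size of $M$, $1/\delta$ and $\log(1/p)$. The atom has local degree at most $t_0$ and bond dimension $\poly(1/\delta)$.
\end{lemma}

\begin{proof}
Run Algorithm~\ref{alg:list} on $M/\|M\|$ a total of $\lceil2\delta^{-4}\ln(1/p)\rceil$ times. For each returned $\bv$ and each $t\le\min\{t_0,N\}$, let $Y_t=J_{\bv,t}^\top M$. Apply Lemma~\ref{lem:trim} to $Y_t$, with $n=t$ and accuracy $\eta$. The range of the resulting $P_t$ lies in $(\bv^\perp)^{\ot t}$. If $P_tY_t\ne0$, form the atom $J_{\bv,t}(P_tY_t)/\|P_tY_t\|$, whose inner product with $M$ is $\|P_tY_t\|$. Return the best of these atoms. The bound on its bond dimension follows from Lemma~\ref{lem:trim}.

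By Lemma~\ref{lem:list}, with probability at least $1-p$ some $\bv$ has angle $\theta$ with $\w$, where $N\sin^2\theta\le\lambda$. Replacing $\w$ by $-\w$ if needed, write $\w=\cos\theta\,\bv+\sin\theta\,\be$ for a unit vector $\be\perp\bv$. Let $\pi_t$ be the probabilities of the distribution $\mathrm{Binomial}(N,\sin^2\theta)$. Expanding the tensor power gives
\[
\w^{\ot N}=\sum_{t=0}^N\sqrt{\pi_t}\,J_{\bv,t}\be^{\ot t}.
\]
Since $\sum_t2^t\pi_t=(1+\sin^2\theta)^N\le e^\lambda$, we have $\sum_{t>t_0}\pi_t\le e^\lambda2^{-3\lambda}\le e^{-\lambda}\le\delta^2/4$. So the terms with $t>t_0$ contribute at most $\delta/2$ to $|\la M,\w^{\ot N}\ra|$. By Cauchy--Schwarz, some $t\le t_0$ has $|\la Y_t,\be^{\ot t}\ra|\ge2\eta$. Lemma~\ref{lem:trim} gives $|\la Y_t,P_t^\perp\be^{\ot t}\ra|\le\eta$. Hence $\|P_tY_t\|\ge|\la Y_t,P_t\be^{\ot t}\ra|\ge\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
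Let $\delta=\xi/(2\sqrt K)$, and take $t_0$ and $\eta$ from Lemma~\ref{lem:atom}. Start with no atoms, so that $R=I$. In each round, run the procedure of Lemma~\ref{lem:atom} on $RM$ for every $M\in\mathcal M$. If some run yields an atom $Z'$ with $\la RM,Z'\ra\ge\eta$, add that one atom and update $R$. Otherwise stop.

By the Sherman--Morrison formula, adding $Z'$ replaces $R$ with
\[
R-\frac{(RZ')(RZ')^\top}{1+\la Z',RZ'\ra}.
\]
So the potential $\sum_{M\in\mathcal M}\la M,RM\ra\in[0,K]$ drops by at least $\eta^2/2$, and at most $2K/\eta^2$ atoms are added. By~\eqref{eq:RS}, each $RM$ is an explicit linear combination of $M$ and the atoms. It is therefore a train of polynomial size, and the running time is polynomial.

Divide the failure probability $p$ evenly among the calls. Then, with probability at least $1-p$, the final $R$ satisfies $|\la RM,\w^{\ot N}\ra|<\delta$ for all $M\in\mathcal M$ and all unit $\w$. It follows that $|\la T_N,RM\ra|\le\delta$. The tensor $\Pi T_N$ is a combination of members of $\mathcal M$ whose coefficients have $\ell_1$ norm at most $\sqrt K$. So $|\la T_N,R\Pi T_N\ra|\le\xi/2$. Using $0\preceq R\preceq I$,
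\[
\la T_N,RT_N\ra\le\la T_N,R(T_N-\Pi T_N)\ra+\tfrac\xi2\le\tfrac12\la T_N,RT_N\ra+\tfrac12\|T_N-\Pi T_N\|^2+\tfrac\xi2 .
\]
Rearranging completes the proof.
\end{proof}

\section{The Learning Algorithm}

Given $\gamma,\eps\in(0,1]$, set $\xi=\gamma\eps^2/(10^4\sqrt{B_4})$ and $B_y=\sqrt{B_4/\xi}$. Let $L$ and $L'$ be the least powers of two with $C_\sigma L^{-\alpha}\le\gamma/8$ and $C_\sigma(L')^{-\alpha}\le\xi$. Then $2\le L\le L'$. Set $N_{\max}=L'm_0$ and $\zeta=\sqrt{\xi/N_{\max}}$. Assumption~\ref{assm} gives
\begin{equation}\label{eq:tail}
\sum_{N\ge N_{\max}}c_N^2\le\xi .
\end{equation}

\begin{algorithm}[ht]
\caption{Robust Learning by Extrapolation of Chow Tensors}\label{alg:main}
\begin{enumerate}\itemsep0pt
\item \textbf{Input:} $\gamma,\eps,B_4$ and sample access to $\mathcal D$. Clip every label to $[-B_y,B_y]$.
\item For $N<Lm_0$, estimate all entries of $C_N$, obtaining $G_N$ with $\|G_N-C_N\|\le\zeta$.
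\item For $N=Lm_0,\dots,N_{\max}-1$:
\begin{enumerate}\itemsep0pt
\item Let $m$ be the power of two with $Lm\le N<2Lm$. The \emph{pivots} are the even $j\in[m,2m)$ with $c_j\ne0$. If there are none, set $G_N=0$ and go to the next $N$.
\item For each pivot $j$, let $\widehat T_j$ be the projection of $G_j/c_j$ onto the unit ball. Apply Proposition~\ref{prop:extra} to $\widehat T_j$, with $n=j/2$ and $\Lambda=4L$.
\item Apply Proposition~\ref{prop:local} to the union of the resulting families, obtaining a matrix of atoms $Z$.
\item From fresh samples, compute $\mathbf q$ with $\|\mathbf q-Z^\top C_N\|\le\zeta$. Set $G_N=Z(I+Z^\top Z)^{-1}\mathbf q$.
\end{enumerate}
\item \textbf{Return:} a circuit $h$ within $L_2$ distance $\sqrt\xi$ of $\sum_{N<N_{\max}}\la\He_N,G_N\ra$.
\end{enumerate}
\end{algorithm}

In Step 3(b) we have $2n<2m\le N<2Lm\le4Ln$. So $G_j$ has already been computed, and Proposition~\ref{prop:extra} applies.

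\subsection{Concentration of the Estimates}

Steps 3(d) and 4 rely on the following estimator.

\begin{lemma}\label{lem:var}
For an atom $Z'=J_{\bv,t}Y$ of order $N$, let
\[
\psi_{Z'}(\x,\bg)=\he_{N-t}(\bv\cdot\x)\;\mathrm{Re}\,\la Y,(\x+\mathrm i\bg)^{\ot t}\ra/\sqrt{t!}\,.
\]
This function is computable in polynomial time. For independent standard Gaussians $\x$ and $\bg$, we have $\E_\bg[\psi_{Z'}(\x,\bg)]=\la\He_N(\x),Z'\ra$ and $\E[\psi_{Z'}^2]\le2^t$.
\end{lemma}

\begin{proof}
The first factor is computed by the three-term recurrence, and the second by contracting the train $Y$. Put $\mathbf z=\x+\mathrm i\bg$. By the definition of $J_{\bv,t}$,
\[
\frac{\la Z',\mathbf z^{\ot N}\ra}{\sqrt{N!}}=\frac{(\bv\cdot\mathbf z)^{N-t}}{\sqrt{(N-t)!}}\cdot\frac{\la Y,\mathbf z^{\ot t}\ra}{\sqrt{t!}} .
\]
The first factor depends only on the components of $\x$ and $\bg$ along $\bv$, and the second only on their components in $\bv^\perp$. Averaging over $\bg$ gives the formula for the mean. Next, $\E[\mathbf z\mathbf z^\top]=0$ and $\E[\mathbf z\bar{\mathbf z}^\top]=2I$. Wick's formula therefore gives $\E|\la Y,\mathbf z^{\ot t}\ra|^2=2^tt!\,\|\sym(Y)\|^2\le2^tt!$. The bound on $\E[\psi_{Z'}^2]$ follows by independence.
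\end{proof}

With clipped labels, $y\psi_{Z'}(\x,\bg)$ is an unbiased estimate of $\la C_N,Z'\ra$ with variance at most $B_y^22^t$. Averaging such estimates implements Step 3(d). In Step 2, each entry of $y\He_N(\x)$ has variance at most $B_y^2$.

For Step 4, the degrees below $Lm_0$ are evaluated directly. The remaining degrees form a linear combination $\sum_ku_k\la\He,Z_k\ra$ over all the atoms. Draw $\bg_1,\dots,\bg_s$ once, and replace $\la\He(\x),Z_k\ra$ by $\frac1s\sum_l\psi_{Z_k}(\x,\bg_l)$. If $t$ is the largest local degree, the expected squared $L_2$ error is at most $2^t(\sum_k|u_k|)^2/s$. The coefficients in each degree have Euclidean norm at most $\|\mathbf q\|$, and each entry of $\mathbf q$ is at most $B_y+\zeta$ in absolute value.

\subsection{Proof of Main Theorem}

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy Assumption~\ref{assm}, let $\mathcal D$ be as in Problem~\ref{prob}, and let $\gamma,\eps\in(0,1]$. Algorithm~\ref{alg:main} has sample complexity and running time
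\[
\big(dB_4/(\gamma\eps)\big)^{O(\gamma^{-1/\alpha})},
\]
where the implied constant depends only on $\alpha$, $C_\sigma$ and $m_0$. With probability at least $9/10$, its output satisfies $\Loss(h)\le(1+\gamma)\opt+\eps$.
\end{theorem}

\begin{proof}
\emph{Complexity.} We have $L=O(\gamma^{-1/\alpha})$ and $N_{\max}=\poly(1/\xi)$. Step 2 estimates $d^{O(L)}$ numbers. At every degree, the list passed to Proposition~\ref{prop:local} has total size $(d/\xi)^{O(L)}$, whatever happened at lower degrees. Hence the number of atoms, their size, and the variance bound $2^t$ are all $(d/\xi)^{O(L)}$. By Chebyshev's and Markov's inequalities, each randomized step can be made to fail with probability at most $1/(30N_{\max})$ within the stated budget. There are at most $3N_{\max}$ such steps, and we assume that they all succeed. This event does not refer to any particular network.

\emph{Fitted noise and missed signal.} Fix any $f\in\mathcal F_\sigma$. Let $\bar y$ be the clipped label, and let $\bar\Loss$, $C_N$, $H_N$ and $V$ refer to $\bar y$. Let $R_N$ and $S_N$ be the operators~\eqref{eq:RS} built at degree $N$. Set $R_N=0$ for $N<Lm_0$. Set $R_N=I$ if $N\ge N_{\max}$ or $N$ has no pivots. In all cases $S_N=I-R_N$. Since $Z(I+Z^\top Z)^{-1}$ has operator norm at most one,
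\begin{equation}\label{eq:est}
\|G_N-S_NC_N\|\le\zeta\qquad\text{for all }N<N_{\max}.
\end{equation}
Define the fitted noise and the missed signal by
\[
\nu_N=\la H_N,S_NH_N\ra,\qquad\beta_N=c_N^2\la T_N,R_NT_N\ra .
\]
The sums $\nu=\sum_N\nu_N$ and $\beta=\sum_N\beta_N$ are finite. We will show that
\begin{equation}\label{eq:key}
\beta\le\gamma\nu+8\xi .
\end{equation}

The operators $R_j$ and $S_j$ are positive semidefinite and sum to $I$. By convexity of the square in a common eigenbasis, $\|R_jX+S_jX'\|^2\le\la X,R_jX\ra+\la X',S_jX'\ra$ for all tensors $X,X'$. Apply this to
\[
S_jC_j-c_jT_j=R_j(-c_jT_j)+S_jH_j .
\]
Projection onto the unit ball does not increase the distance to $T_j$. Together with~\eqref{eq:est}, this shows that every pivot $j$ satisfies
\begin{equation}\label{eq:pivot}
c_j^2\|\widehat T_j-T_j\|^2\le\|G_j-c_jT_j\|^2\le2(\beta_j+\nu_j+\zeta^2).
\end{equation}

Consider a block $[Lm,2Lm)$ treated in Step 3, and suppose that it has pivots. Let $e^2$ be the minimum of $\|\widehat T_j-T_j\|^2$ over them. Propositions~\ref{prop:extra} and~\ref{prop:local} give $\la T_N,R_NT_N\ra\le2e^2+2\xi$ throughout the block. By Assumption~\ref{assm}, the choice of $L$, and~\eqref{eq:pivot},
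\[
2e^2\sum_{N=Lm}^{2Lm-1}c_N^2\le\frac\gamma4\sum_{\text{pivots }j}c_j^2\|\widehat T_j-T_j\|^2\le\frac\gamma2\sum_{j=m}^{2m-1}(\beta_j+\nu_j+\zeta^2).
\]
Therefore
\[
\sum_{N=Lm}^{2Lm-1}\beta_N\le\frac\gamma2\sum_{j=m}^{2m-1}(\beta_j+\nu_j+\zeta^2)+2\xi\sum_{N=Lm}^{2Lm-1}c_N^2 .
\]
This also holds for a block without pivots, since Assumption~\ref{assm} then forces $c_N=0$ on it. Now sum over the blocks. The ranges $[m,2m)$ are disjoint and lie below $N_{\max}$. Degrees below $Lm_0$ contribute nothing to $\beta$, and degrees from $N_{\max}$ on contribute at most $\xi$ by~\eqref{eq:tail}. Thus $\beta\le\frac\gamma2(\beta+\nu+\xi)+3\xi$. Since $\gamma\le1$, this implies~\eqref{eq:key}.

\emph{The loss.} Let $h^\circ=\sum_N\la\He_N,S_NC_N\ra$. We have $R_N^2\preceq R_N$ and $C_N=H_N+c_NT_N$. By Young's inequality,
\[
\|C_N-S_NC_N\|^2\le\la C_N,R_NC_N\ra\le(1+\gamma)\big(\|H_N\|^2-\nu_N\big)+(1+1/\gamma)\beta_N .
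\]
Summing over $N$ and using~\eqref{eq:parseval}, \eqref{eq:noise} and~\eqref{eq:key}, we get
\[
\bar\Loss(h^\circ)\le(1+\gamma)\bar\Loss(f)+(1+\gamma)(\beta/\gamma-\nu)\le(1+\gamma)\bar\Loss(f)+16\xi/\gamma .
\]
By~\eqref{eq:est} and Step 4, $\|h-h^\circ\|\le2\sqrt\xi$. Also $\|y-\bar y\|^2\le B_4/B_y^2=\xi$. The triangle inequality now gives
\[
\sqrt{\Loss(h)}\le\sqrt{(1+\gamma)\Loss(f)}+9\sqrt{\xi/\gamma}.
\]
Take the infimum over $f$ and square. Since $\opt\le\E[y^2]\le\sqrt{B_4}$,
\[
\Loss(h)\le(1+\gamma)\opt+26B_4^{1/4}\sqrt{\xi/\gamma}+81\xi/\gamma\le(1+\gamma)\opt+\eps .\qedhere
\]
\end{proof}

\begin{corollary}[Positive ReLU Networks]\label{cor:relu}
Let $\mathcal D$ be as in Problem~\ref{prob}. Let $\opt$ be the infimum of $\Loss(f)$ over all finite sums $f=\sum_ia_i\max\{0,\w_i\cdot\x\}$ with $a_i\ge0$ and $\w_i\in\R^d$. Error $(1+\gamma)\opt+\eps$ is achievable, with probability at least $9/10$, in time $(dB_4/(\gamma\eps))^{O(\gamma^{-2/3})}$.
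\end{corollary}

\begin{proof}
By homogeneity we may take $\|\w_i\|=1$. Then $\sum_ia_i=\sqrt{2\pi}\,\E[f]\le\sqrt{2\pi}\|f\|$. A network with $\Loss(f)\le\Loss(0)$ has $\|f\|\le2\|y\|$, and so $\sum_ia_i\le6B_4^{1/4}$. Divide the labels by $6B_4^{1/4}$, and apply Theorem~\ref{thm:main} with $\alpha=3/2$ and accuracy $\eps/(36\sqrt{B_4})$.
\end{proof}

\appendix
\section*{Appendix}

\paragraph{Organization.} Appendix~\ref{app:assm} gives examples of admissible link functions. Appendix~\ref{app:prior} relates the result and its proof to earlier work, and shows that the exponent for the ReLU is optimal in the CSQ model.

\section{Remarks on the Assumptions}\label{app:assm}

Let $\varphi$ be the standard Gaussian density. For fixed $b$, the classical asymptotics of Hermite polynomials~\cite[Section~8.22]{Sze75} read
\[
\he_j(b)=(2/\pi)^{1/4}e^{b^2/4}j^{-1/4}\big(\cos(b\sqrt j-j\pi/2)+o(1)\big).
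\]
For $b\ne0$, the averages of $\cos^2(b\sqrt j)$ and $\sin^2(b\sqrt j)$ over even $j\in[m,2m)$ both tend to $1/2$. The coefficients below follow from Gaussian integration by parts.

\begin{enumerate}
\item For $\sigma(z)=\max\{0,z-b\}$ and $j\ge2$, we have $c_j=\varphi(b)\he_{j-2}(b)/\sqrt{j(j-1)}$. The tail from degree $Lm$ has mass $O((Lm)^{-3/2})$. For large $m$, the even degrees in $[m,2m)$ have mass $\Omega(m^{-3/2})$, also when $b=0$. So $\alpha=3/2$. The same follows for $|z|=2\max\{0,z\}-z$.

\item For $\sigma(z)=\mathbf 1\{z>b\}$ and $j\ge1$, we have $c_j=\varphi(b)\he_{j-1}(b)/\sqrt j$. For $b\ne0$, the same computation gives $\alpha=1/2$.

\item The GELU satisfies $\sigma''=\varphi-\varphi''$. Hence $c_j=0$ for odd $j\ge3$, and $c_j^2=\Theta(j^{-1/2}2^{-j})$ for even $j\ge2$. Every $\alpha$ is admissible.
\end{enumerate}

Adding a polynomial to $\sigma$ and renormalizing affects only $m_0$. So the assumption does not restrict the information exponent.

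Some condition on even degrees is needed for positivity to mean anything. If $\sigma$ is odd, then $-\sigma(\w\cdot\x)=\sigma(-\w\cdot\x)$, and $\mathcal F_\sigma$ contains sums with arbitrary signs. For this reason Assumption~\ref{assm} excludes some links covered by~\cite{WZDD24}, such as $\tanh$.

\section{Comparison with Prior Work}\label{app:prior}

\subsection{Comparison with Prior Work on Learning Networks}

The algorithm of~\cite{DKKZ20} learns positive sums of $r$ ReLUs in time $\poly(d/\eps)+(r/\eps)^{O(r^2)}$, and tolerates a small amount of adversarial error. Fully polynomial algorithms are given in~\cite{DDWZ26,Zhe26}, and networks with a few negative weights are treated in~\cite{arXb}. The work~\cite{Zhe26} also contains an agnostic analysis for a given width. It combines a noise-tolerant cover of the directions with regression over local tangent predictors and, unlike our algorithm, returns a positive network. Our argument does not require the directions of the target to survive the noise, and it has no width parameter.

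Polynomial regression competes with positive ReLU networks of any width, but takes time $d^{O(\eps^{-2/3})}$. The robust multi-index learners of~\cite{DIKR25,DIKM26,DKM26} are designed for few relevant directions. An approximation scheme for arbitrarily biased ReLUs appears in~\cite{arXa}.

\subsection{Sources of the Techniques}

Unfolding noisy Chow tensors is the starting point of~\cite{WZDD24}. Nested subspaces were used to represent high-order moments implicitly in~\cite{LL22,DK24}, the latter with an application to positive networks. Lemma~\ref{lem:trim} is a thresholded tensor-train SVD~\cite{Ose11}. Alternately enlarging and trimming a subspace is familiar from algorithms for matrix product states~\cite{LVV15,BBK25}. Random contractions are a standard tool in tensor decomposition~\cite{BKS15,MSS16}. Covers of directions obtained from moments of logarithmic degree appear in~\cite{DK20,Zhe26}. The potential argument in Proposition~\ref{prop:local} follows the pattern of weak regularity~\cite{FK99}. We believe that the dimension-free extrapolation bound (Lemmas~\ref{lem:twice} and~\ref{lem:exch}) and the list decoder (Lemma~\ref{lem:list}) are new.

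\subsection{Optimality of the Exponent}

A CSQ of tolerance $\tau$ specifies a function $q$ with $\|q\|\le1$, and receives $\E[yq(\x)]$ up to error $\tau$. Algorithm~\ref{alg:main} uses the data only through queries of the form $q=\la\He_N,M\ra$ with $\|M\|=1$. Clipping is needed only to simulate these queries from samples. The next statement is the lower bound technique of~\cite{DKPZ21} in multiplicative form. We include its short proof.

\begin{proposition}\label{prop:csq}
Let $\sigma$ be the ReLU, let $\gamma$ be sufficiently small, and let $d$ and $B_4$ be sufficiently large in terms of $\gamma$. Every CSQ algorithm that achieves error $(1+\gamma)\opt+1/4$ makes $2^{d^{\Omega(1)}}$ queries or uses tolerance $d^{-\Omega(\gamma^{-2/3})}$. This holds even if $\opt$ is taken over single units.
\end{proposition}

\begin{proof}
Let $k$ be the largest integer with $\kappa:=\sum_{j\ge k}c_j^2\ge2\gamma$. Then $k=\Theta(\gamma^{-2/3})$. Define labels $y_\w=\kappa^{-1}\sum_{j\ge k}c_j\he_j(\w\cdot\x)$, whose fourth moment depends only on $\gamma$. We have $\|y_\w\|^2=1/\kappa$ and $\E[y_\w\sigma(\w\cdot\x)]=1$, so $\opt\le1/\kappa-1$. A successful hypothesis therefore has loss at most $1/\kappa-1/4$.

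Take $2^{d^{\Omega(1)}}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. The corresponding unit-norm functions $\sqrt\kappa\,y_\w$ have pairwise correlations at most $\rho=d^{-k/4}$. Suppose that $s$ of them have correlation above $\sqrt{2\rho}$ with some $q$ of norm at most one. Computing the squared norm of their sum gives $2\rho s^2\le s+\rho s^2$, so $s\le1/\rho$. The same holds for $-q$.

Now let $\tau=\sqrt{2\rho/\kappa}$, and answer every query with zero. Each answer is valid with tolerance $\tau$ for all but $2/\rho$ of the vectors $\w$. Likewise, for all but $2/\rho$ of them, the output $h$ satisfies $|\E[hy_\w]|\le\tau\|h\|$. For these, $\Loss(h)\ge1/\kappa-\tau^2>1/\kappa-1/4$. So an algorithm with tolerance at least $\tau$ fails on most $\w$, unless it makes $2^{d^{\Omega(1)}}$ queries.
\end{proof}

\end{document}
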